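\documentclass[11pt, leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\length}{L}
\DeclareMathOperator{\comp}{k}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tame}{\mathcal{T}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[From local stability to global minimality]{Multiple penalized principal curves: \\ from local stability to global minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

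\begin{abstract}
Kirov and Slep\v{c}ev proposed to fit data by several curves, penalizing their length and their number. They observed that cutting and reconnecting the curves helps energy descent to escape poor local minima. We prove a strong form of this observation for the squared distance and for data along disjoint arcs. The arcs are long, well separated and slowly turning at the scale set by the penalties, and their total length obeys a mild bound. The linear density is bounded and stays above the critical value $\frac{16}{9}\lambda_1/\lambda_2^2$. The noise is sub-Gaussian, with parameter at most a small constant times the smoothing length.

If the noise is also bounded by a fixed fraction of the separation scale, then exactly one configuration is stable under relaxation, cutting, joining and insertion of points, and it is the global minimizer. For unbounded noise the same holds up to an exponentially small error. No constant depends on the dimension, and $16/9$ cannot be lowered. For samples of size linear in the dimension, descent with exactly evaluated moves reaches the global minimum, up to these errors and the sampling error, from every initialization. On data of the same kind, the functional for a single curve can have arbitrarily many local minimizers that order the data incorrectly.
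\end{abstract}

\maketitle

\textbf{Classification.} 49Q20, 65D10, 62G05, 65K10, 90C26

\section{Introduction}

A principal curve, in the sense of Hastie and Stuetzle \cite{HS}, summarizes a point cloud by one nonlinear coordinate. Its variational versions minimize the mean squared distance to the data under a constraint or a penalty on length \cite{KKLZ, LS}. These problems are not convex. Their statistical theory concerns global minimizers, while the algorithms find local ones. A local minimizer can jump between distant parts of the generating curve and list the data in the wrong order.

Kirov and Slep\v{c}ev \cite{KS} suggested a remedy. They allow several curves, at a price $\lambda_1$ per unit length and $\lambda_1\lambda_2$ per additional curve. A descent method may then cut out an arc, join two ends, or insert an isolated point. In their experiments these moves repair bad configurations. From model computations they also extracted two predictions for data of linear density $\alpha$. The fitted curve should stay connected when $\alpha>\alpha^*=\frac{16}{9}\lambda_1/\lambda_2^2$, and it should ignore noise below the smoothing length $\sqrt{\lambda_1/(2\alpha)}$. They give no conditions under which the descent finds a global minimizer.

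Our first goal is to give such conditions. We consider noisy data along a finite union of disjoint arcs which are long, well separated and slowly turning at the scale $\lambda_2$. The density is bounded and stays above $\alpha^*$, and in each direction the noise is at most a small constant times the smoothing length. The precise assumptions are in Section \ref{sec:data}. We take an arbitrary configuration, of any length and with any number of components, which no single move improves. Theorem \ref{thm:main} shows that it has one component for each arc, and that each component follows its arc monotonically. If the noise is bounded by a fraction of the separation scale, the configuration is the unique global minimizer. Otherwise it is exponentially close to every global minimizer. The constants do not depend on the dimension. Thus the theorem covers Gaussian noise whose typical norm is far larger than the diameter of the arcs.

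Our second goal is to deduce convergence of the descent. The theorem is quantitative. If no move gains more than a small amount $\tau$, then the energy is within $2\tau$ of its minimum, apart from the exponentially small term. We transfer this inequality to samples whose size is linear in the dimension. It then gives convergence from any starting configuration, eventually at a geometric rate, down to the level of the error terms. This concerns the scheme of \cite{KS} with the effect of each move evaluated exactly.

Two examples show what is responsible for the result. Just below the density $\alpha^*$, a noiseless segment already has many stable configurations with very different energies. If only one curve is allowed, then an arc with $K$ narrow necks produces $2^K$ local minimizers.

\subsection{Outline}
Section \ref{sec:basic} defines stability and states the main theorem. Section \ref{sec:shape} determines the shape of stable configurations, and Section \ref{sec:min} compares them with a global minimizer. Section \ref{sec:alg} treats samples and the descent, and contains the two examples. Section \ref{sec:disc} discusses limitations and earlier work. The probabilistic estimates are proved in Appendices \ref{app:noise} and \ref{app:sample}.

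\section{The functional and its stable configurations}\label{sec:basic}

\subsection{Multiple curves and moves}
A \emph{multiple curve} is a map $\gamma:I\to\R^d$, where $I$ is a disjoint union of $\comp(\gamma)\geq1$ compact intervals and $\gamma$ is parametrized by arc length on each of them. An interval may be a point, and then we call the component a \emph{singleton}. We write $\Gamma=\gamma(I)$, $T=\gamma'$, and $\length(\gamma)$ for the total length. We identify multiple curves which differ only in the parametrization, orientation or numbering of their components.

For a finite measure $\nu$ with finite second moment, the functional of \cite{KS} with exponent two is
\begin{equation}\label{mppc}\tag{MPPC}
E_\nu(\gamma)=F_\nu(\Gamma)+\lambda_1\big(\length(\gamma)+\lambda_2(\comp(\gamma)-1)\big),\qquad F_\nu(\Gamma)=\int\dist(x,\Gamma)^2\,d\nu(x).
\end{equation}
Minimizers exist. This is proved in \cite{KS} for compactly supported $\nu$ by the Arzel\`a--Ascoli theorem. The same proof applies in general, after one discards the components of a minimizing sequence that escape to infinity.

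We measure length in units of $\lambda_2$ and mass in units of $\lambda_1/\lambda_2$. Thus, except in Example \ref{ex:ppc},
\[ \lambda_1=\lambda_2=1,\qquad \alpha^*=16/9 .\]

There are three topological moves.
\begin{itemize}
\item A \emph{cut} deletes an interior subarc of a component, a terminal subarc, or a whole component. Something must remain.
\item A \emph{join} merges two different components by a segment between an end of one and an end of the other.
\item An \emph{insertion} adds a singleton at a point of a prescribed set $S\subset\R^d$ of sites. One may take $S=\R^d$.
\end{itemize}
The fourth move is \emph{relaxation}. Given a Borel assignment $t:\R^d\to I$, it minimizes the convex functional
\[ \Phi_t(\tilde\gamma)=\int|x-\tilde\gamma(t(x))|^2\,d\nu(x)+\length(\tilde\gamma) \]
over Lipschitz maps $\tilde\gamma:I\to\R^d$.

\begin{definition}\label{def:stable}
Let $\tau\geq0$. A multiple curve $\gamma$ is \emph{$\tau$-stable} for $\nu$ if
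\begin{enumerate}
\item[(a)] no cut, join or insertion lowers $E_\nu$ by more than $\tau$, and
\item[(b)] $\gamma$ minimizes $\Phi_t$ for some assignment $t$ with $\int|x-\gamma(t(x))|^2d\nu\leq F_\nu(\Gamma)+\tau$.
\end{enumerate}
It is \emph{stable} if it is $0$-stable.
\end{definition}

Condition (b) with $\tau=0$ is weaker than local minimality in the uniform norm. Indeed, let $t$ assign nearest points. Then $\Phi_t+\comp(\gamma)-1\geq E_\nu$, with equality at $\gamma$. So a local minimizer of $E_\nu$ is a local, and hence global, minimizer of $\Phi_t$. In particular global minimizers of $E_\nu$ are stable.

\subsection{First variation}
If (b) holds, then for every Lipschitz $v:I\to\R^d$,
\begin{equation}\label{eq:EL}
\int_I T\cdot v'\,ds=2\int (x-\gamma(t(x)))\cdot v(t(x))\,d\nu(x).
\end{equation}
For single curves this balance of forces is studied in \cite{LS, DF1}. Extend $T$ by zero beyond the ends of each component. By \eqref{eq:EL}, $T$ has bounded variation, and the measure $\ff=-DT$ is the image of $2(x-\gamma(t(x)))\nu$ under $t$. At each end of a component of positive length, $\ff$ has an atom of norm one.

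A \emph{test field} is a map $v:I\to\R^d$ with $|v|\leq1$ which is either $1$-Lipschitz on every component, or equal to $e\one_J$ for a vector $e$ and an interval $J$. Put
\[ G_\nu(v)=\int\inf_{s\in I}\Big(|x-\gamma(s)-v(s)|^2-|v(s)|^2\Big)\,d\nu(x). \]
Choosing $s=t(x)$ in the infimum, we obtain from (b) that
\begin{equation}\label{eq:weak}
\int_I v\cdot d\ff\leq F_\nu(\Gamma)-G_\nu(v)+\tau\qquad\text{for every test field }v.
\end{equation}
The assignment does not appear in \eqref{eq:weak}. This will allow us to pass from a sample to its distribution.

\subsection{The data}\label{sec:data}
Let $P$ be a disjoint union of $N$ compact intervals, each of length at least $R$. We set $|z-z'|=\infty$ when $z$ and $z'$ lie in different intervals. Let $m:P\to\R^d$ be of class $C^2$ with $|m'|=1$. Let $M=m(P)$, and let $\ell$ be its length. We assume
\begin{equation}\label{eq:geom}
|m''|\leq\frac1R,\qquad |m(z)-m(z')|\geq\frac12\min\{|z-z'|,R\},\qquad \ell\leq e^R .
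\end{equation}
The first two conditions hold when $M$ has reach at least $R$. The linear density is a measurable function on $P$ with
\begin{equation}\label{eq:dens}
16/9<\alpha_-\leq\alpha(z)\leq\alpha_+ .
\end{equation}
The noise is a random vector $\xi$ with
\begin{equation}\label{eq:noise}
\EE\, e^{\xi\cdot u}\leq e^{\sigma^2|u|^2/2}\qquad\text{for all }u\in\R^d,
\end{equation}
for example a centered Gaussian vector with covariance at most $\sigma^2\,\mathrm{Id}$. The data distribution $\mu$ is defined by
\[ \int\phi\,d\mu=\EE\int_P\phi(m(z)+\xi)\,\alpha(z)\,dz, \]
and $\mu_0$ is the same measure with $\xi=0$. We write $E,F,G$ for $E_\mu,F_\mu,G_\mu$, and $F_0$ for $F_{\mu_0}$. We assume that every point of $M$ is within distance $1$ of a site.

The length penalty makes a fitted curve stop short of the ends of its arc. For an interval $[0,l]$ of $P$ we define $a^*$ and $b^*$ by
\[ 2\int_0^{a^*}(a^*-z)\,\alpha\,dz=1=2\int_{b^*}^l(z-b^*)\,\alpha\,dz . \]
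Both $a^*$ and $l-b^*$ lie in $[\alpha_+^{-1/2},3/4]$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\alpha_-$ and $\alpha_+$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
There are $\eps_0,c,C>0$, depending only on $\alpha_-$ and $\alpha_+$, with the following property. Assume \eqref{eq:geom}--\eqref{eq:noise} with $\sigma+1/R\leq\eps_0$. Put
\[ \omega=0\quad\text{if }|\xi|\leq R/100\text{ almost surely},\qquad \omega=e^{-cR/\sigma^2}\quad\text{otherwise}. \]
Let $\gamma$ be $\tau$-stable for $\mu$, with $\tau\leq\eps_0$, and let $\eps=\sigma+1/R+\tau$.
\begin{enumerate}
\item[(i)] The multiple curve $\gamma$ has exactly one component for each interval of $P$. That component can be parametrized on a subinterval $[a,b]$ so that
\[ |\gamma-m|\leq C\eps,\qquad|\gamma'-m'|\leq C\sqrt\eps\ \text{ a.e.},\qquad|a-a^*|+|b-b^*|\leq C\sqrt\eps . \]
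\item[(ii)] If $\gamma_0$ is any global minimizer of $E$, then
\[ E(\gamma)\leq E(\gamma_0)+2(\tau+\omega),\qquad \|\gamma-\gamma_0\|_{H^1}^2\leq C(\tau+\omega). \]
Here $\gamma_0$ is parametrized as in (i), and $\gamma$ is suitably parametrized on the same intervals.
\end{enumerate}
In particular, if $|\xi|\leq R/100$ almost surely, there is exactly one stable configuration, and it is the global minimizer.
\end{theorem}

We prove the theorem for a larger class of configurations. We call $\gamma$ \emph{weakly $\tau$-stable} if $T$ has bounded variation, \eqref{eq:weak} holds for $\mu$, and (a) holds for $\mu$ with insertions restricted to sites within distance $1$ of $M$. In Sections \ref{sec:shape} and \ref{sec:min} we assume only this, and we decrease $\eps_0$ whenever needed.

\section{Relation between stable configurations and the data}\label{sec:shape}

Here we prove part (i). We first bound the amount of curve in any ball. This limits how much a configuration can gain from the noise, in any dimension, and reduces the problem to a noiseless one.

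\subsection{Local bounds}
Divide each component of length at least $2$ into closed arcs with lengths in $[2,4]$. These arcs, together with the shorter components, are the \emph{pieces} of $\gamma$. For a piece $A$, let $\Gamma_{-A}$ be the union of the other pieces, and let
\[ g_A(x)=\dist(x,\Gamma_{-A})^2-\dist(x,\Gamma)^2 . \]
Cutting a piece lowers the penalty by at least $1$. So if there are at least two pieces, then
\begin{equation}\label{eq:useful}
\int g_A\,d\mu\geq1-\tau\geq\tfrac12 .
\end{equation}
For each $x$, at most one of the numbers $g_A(x)$ is nonzero.

By \eqref{eq:geom}, the set $\{z:|m(z)-y|\leq r\}$ has measure at most $4r$ if $r<R/4$. It therefore has measure at most $e^{4r}$ for every $r$. Hence
\begin{equation}\label{eq:growth}
\int_P e^{-5|m(z)-y|}\,dz\leq5e^{-\dist(y,M)}\qquad\text{for all }y\in\R^d .
\end{equation}
We write $D(z)=\dist(m(z),\Gamma)$. The sub-Gaussian norm $\|\cdot\|_{\psi_2}$ is recalled in Appendix \ref{app:noise}.

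\begin{lemma}\label{lem:apriori}
We have $D\leq5$ on $P$, and $\Gamma$ lies within distance $C$ of $M$. Every ball of radius $r$ meets at most $e^{C(1+r)}$ pieces.
\end{lemma}

\begin{proof}
Consider $K\geq1$ pieces which meet $B(y,r)$. Suppose that every $m(z)$ is within distance $\rho\geq r+4$ of a point $q_z$ of one of the remaining pieces. We claim that
\begin{equation}\label{eq:count}
\sqrt K\leq C e^{30\rho-\dist(y,M)} .
\end{equation}
Fix $z$, and put $x=m(z)+\xi$ and $u=|m(z)-y|$. For each of the $K$ pieces let
\[ V_A=\sup_{y'\in A}\frac{|\xi\cdot(y'-q_z)|}{u+\rho}, \]
and let $V=\max_AV_A$. By \eqref{eq:arc}, $\|V_A\|_{\psi_2}\leq4\sigma$. So $\EE e^{30V}\leq(\sum_A\EE e^{60V_A})^{1/2}\leq C\sqrt K$. For $y'$ in one of these pieces,
\[ |x-q_z|^2-|x-y'|^2\leq\rho^2-(u-\rho)_+^2+2(u+\rho)V\leq3\rho^2+5V^2-u^2/4 . \]
The last expression is positive only if $u\leq5(\rho+V)$. Therefore $\sum_Ag_A(x)\leq e^{30(\rho+V)-5u}$. We integrate and use \eqref{eq:useful} and \eqref{eq:growth}. This gives $K/2\leq C\sqrt K e^{30\rho-\dist(y,M)}$, which is \eqref{eq:count}.

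Let $\bar D=\max D=D(z_0)$. We apply \eqref{eq:count} to all but one of the pieces that meet a ball of radius $r$, with $\rho=\bar D+2r+8$. It shows that the ball meets at most $e^{C(1+\bar D+r)}$ pieces.

Suppose that $\bar D>5$. Let $q$ be a site within distance $1$ of $m(z_0)$, and let $|z-z_0|\leq1$. A ball $B(m(z),r)$ meets $\Gamma$ only if $r\geq\bar D-1>4$. So it meets at most $e^{2C(1+r)}$ pieces, and Lemma \ref{lem:envelope} applies at $m(z)$ with a constant independent of $\bar D$. Thus, with probability at least $1/2$, we have $|\xi\cdot(q-m(z))|\leq1/2$ and
\[ |\xi\cdot(y-m(z))|\leq\tfrac1{10}(1+|y-m(z)|)^{3/2}\qquad\text{for all }y\in\Gamma . \]
On this event $|x-q|^2\leq|\xi|^2+5$ and $\dist(x,\Gamma)^2\geq|\xi|^2+13$. Inserting $q$ therefore lowers $F$ by at least $4\alpha_->1+\tau$, a contradiction. This proves $\bar D\leq5$ and the bound on the number of pieces.

Finally let $A$ be a piece and $z\in P$. Choose $z'$ with $|z-z'|=30$. Since $|m(z)-m(z')|\geq15$, nearest points of $\Gamma$ to $m(z)$ and to $m(z')$ cannot both lie in $A$. Hence
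\begin{equation}\label{eq:35}
\dist(m(z),\Gamma_{-A})\leq35 .
\end{equation}
Now \eqref{eq:count}, with $K=1$ and $y\in A$, gives $\dist(y,M)\leq C$.
\end{proof}

\subsection{Removing the noise}
Put $\eta=C_1(\sigma+1/R+\tau)$, where $C_1$ is a large constant. The argument for \eqref{eq:35} shows that $M$ stays within a bounded distance of $\Gamma$ after any deletion inside a ball of radius $50$. By Lemma \ref{lem:apriori} we may therefore apply Lemma \ref{lem:removal} to changes made inside such a ball. It has two consequences.

First, if a cut or a join inside a ball of radius $50$ produces a configuration with image $\tilde\Gamma$, then
\begin{equation}\label{eq:top}
\text{decrease of the penalty}\ \leq\ F_0(\tilde\Gamma)-F_0(\Gamma)+\eta .
\end{equation}
Second, let $|e|\leq1$, and let $J$ be an interval whose image lies in such a ball. Then \eqref{eq:weak} gives
\begin{equation}\label{eq:force}
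e\cdot\ff(J)\leq\eta+\int_P\sup_{s\in I}\Psi(z,s)\,\alpha(z)\,dz,
\end{equation}
where
\[ \Psi(z,s)=2(m(z)-\gamma(s))\cdot e\,\one_J(s)-|m(z)-\gamma(s)|^2+D(z)^2 . \]
We shall use the elementary bounds
\begin{equation}\label{eq:Psi}
\Psi\leq|e|^2+D(z)^2,\qquad \Psi\leq0\ \text{ if }\ s\notin J\ \text{ or }\ |m(z)-\gamma(s)|\geq D(z)+2|e| .
\end{equation}

The next lemma is a maximum principle. At its farthest point from $M$, the curve cannot bend enough to resist the pull of the data. Yet some data must pull on it there, since otherwise it would be cut.

\begin{lemma}\label{lem:tube}
The set $\Gamma$ lies within distance $C\eta$ of $M$.
\end{lemma}

\begin{proof}
Let $\rho=\max_s\dist(\gamma(s),M)\leq C$, and suppose that $\rho>100\eta$. Shift the parameter so that the maximum is attained at $s=0$. Extend this component by constants beyond its ends. Let $m(z_0)$ be nearest to $\gamma(0)$, and put
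\[ e=(\gamma(0)-m(z_0))/\rho,\qquad g(s)=e\cdot(\gamma(s)-m(z_0)). \]
Call $z$ \emph{near} if $|m(z)-\gamma(0)|\leq20+\rho$. For such $z$ we have $|z-z_0|\leq C$ and $(z-z_0)\,e\cdot m'(z_0)\leq0$. So $e\cdot(m(z)-m(z_0))\leq C/R\leq\eta$. It follows that $g\leq\rho+\eta$ on $[-10,10]$.

Let $J=[s_1,s_2]\subset[-10,10]$, where $s_1$ and $s_2$ are continuity points of $T$. If $z$ is not near, then $\Psi(z,\cdot)\leq0$ by \eqref{eq:Psi}. If $g\geq\eta$ on $J$, the same holds for near $z$. In that case \eqref{eq:force} gives
\[ g'(s_1)\leq g'(s_2)+\eta . \]
Let $(s_-,s_+)$ be the largest subinterval of $(-10,10)$ which contains $0$ and on which $g>\eta$. Suppose that $g'<-2\eta$ at a continuity point in $(0,s_+)$. Then $g'<-\eta$ a.e.\ on $(s_-,0)$. This forces $s_-=-10$ and $g(-10)>\rho+10\eta$, which is impossible. So $g'\geq-2\eta$ a.e.\ on $(0,s_+)$, and $s_+=10$. Together with the symmetric argument, this gives
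\[ \rho-20\eta\leq g\leq\rho+\eta\qquad\text{on }[-10,10]. \]

We can now choose $s_1\in(-10,-5)$ and $s_2\in(5,10)$ with $g'(s_1)\geq-5\eta$ and $g'(s_2)\leq5\eta$. Then $e\cdot\ff(J)\geq-10\eta$. The interval $J$ contains a piece $A$ through $s=0$. For $s\notin J$ we have $\Psi\leq-g_A(m(z))$. For $s\in J$ and near $z$ we have $\Psi\leq-2(\rho-21\eta)\leq-\rho$. For the other $z$ we have $g_A(m(z))=0$. Thus \eqref{eq:force} yields
\[ 11\eta\geq\int\min\{\rho,g_A\}\,d\mu_0\geq c\rho\int g_A\,d\mu_0\geq c\rho(1-\eta). \]
The second inequality uses \eqref{eq:35} and $\rho\leq C$, and the third uses \eqref{eq:top}.
\end{proof}

\subsection{Components and their order}
By Lemma \ref{lem:tube} and \eqref{eq:geom}, each $\gamma(s)$ has a unique nearest point $m(p(s))$ on $M$, and $p$ is $2$-Lipschitz on each component. We say that $\gamma(s)$ lies \emph{over} $p(s)$. For $|z-p(s)|\leq100$,
\begin{equation}\label{eq:flat}
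m(z)-\gamma(s)=(z-p(s))\,m'(p(s))+O(\eta).
\end{equation}
In particular $D(z)=\dist(z,p(I))+O(\eta)$. Over the interior of $P$ we have $(\gamma-m(p))\cdot m'(p)=0$, and hence $p'=T\cdot m'(p)+O(\eta)$.

Put $\kappa=\sqrt\eta$. The set $p(I)$ is a finite union of compact intervals. Fill in all gaps of length at most $\kappa$ between them, and call the resulting intervals \emph{blocks}. Every component lies over a single block. On a block we have $D\leq\kappa$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
\emph{Step 1: the interior of a block $[a,b]$.}
Let $J$ be an interval of length at most $1$ over $[a+10\kappa,b-10\kappa]$. We use \eqref{eq:force} with $|e|=\kappa$. If $z$ is outside the block and $s\in J$, then $|m(z)-\gamma(s)|\geq D(z)+9\kappa$. So by \eqref{eq:Psi} the integrand is at most $C\kappa^2$, and it is positive only on a set of bounded measure. Hence $|\ff(J)|\leq C\kappa$. In particular, no component of positive length ends over $[a+10\kappa,b-10\kappa]$.

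Call $[a+20\kappa,b-20\kappa]$ the \emph{core} of the block. Let $s$ lie over the core, in a component of positive length. Then $[s-5\kappa,s+5\kappa]$ belongs to that component, and $T$ varies on it by $O(\kappa)$. We compare the chord $\gamma(s+5\kappa)-\gamma(s)$ with \eqref{eq:flat} and use $\eta/\kappa=\kappa$. On this interval we obtain
\begin{equation}\label{eq:align}
T=\pm m'(p)+O(\kappa),\qquad p'=\pm1+O(\kappa),
\end{equation}
with a constant sign. By continuation, $s$ lies on a \emph{strand}, by which we mean an arc that crosses the whole core monotonically and satisfies \eqref{eq:align}.

\emph{Step 2: a block with $b-a\geq\sqrt\kappa$ carries one strand and one component.}
By \eqref{eq:top} for joins, singletons are at least $1-\eta$ apart. The gaps of $p(I)$ in the core have length at most $\kappa$. So singletons cannot account for all of $p(I)$ there, and a strand exists.

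Suppose that there are two strands. Take a component which contains one. It starts outside the core, say over $[a,a+20\kappa]$, and it stays there until its first strand begins. Cut its initial arc, up to the point where this strand is over $a+\sqrt\kappa/2$. The penalty decreases by at least $\sqrt\kappa/4$. Every deleted point is within $C\kappa$ of another strand, which remains. So $F_0$ increases by at most $C\kappa$. This contradicts \eqref{eq:top}.

A component with no strand is a singleton, or lies over one of the two intervals of length $20\kappa$ at the ends of the block. In both cases it has diameter $O(\kappa)$ and lies within $C\kappa$ of the strand. Deleting it contradicts \eqref{eq:top}. Thus there is exactly one component over the block, and its ends are within $C\kappa$ of $m(a)$ and $m(b)$.

\emph{Step 3: each interval of $P$ contains exactly one block.}
It contains at least one, because $D\leq5$. Suppose that two consecutive blocks are separated by a gap $(b,b+g)$. Then $g\leq11$. There are ends of two different components within $C\sqrt\kappa$ of $m(b)$ and $m(b+g)$. This follows from Step 2 for long blocks, and it is clear for blocks shorter than $\sqrt\kappa$. Join these two ends. The new segment has length at most $g+C\sqrt\kappa$, and it passes within $C\sqrt\kappa$ of $m(z)$ for every $z$ in the gap. So $F_0$ decreases by at least $\alpha_-g^3/12-C\sqrt\kappa$. Now \eqref{eq:top} gives
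\[ 1\leq g-\frac{\alpha_-g^3}{12}+C\sqrt\kappa\leq\frac{4}{3\sqrt{\alpha_-}}+C\sqrt\kappa . \]
Since $\alpha_->16/9$, this is false for small $\eps_0$.

\emph{Step 4: the ends.}
Let $[a,b]$ be the block in the interval $[0,l]$ of $P$. Then $a\leq6$ and $l-b\leq6$. Let its component start at $s=0$, near $m(a)$. Let $[0,s_*]$ be the part of it which lies over $[a,a+30\kappa]$. Put
\[ e_0=m'(a),\qquad\Theta=2\int_0^a(a-z)\,\alpha\,dz . \]
We apply \eqref{eq:force} to $J=[0,s]\subset[0,s_*]$ and to the vector $\kappa e$, where $|e|=1$. The points $z\notin[0,a)$ contribute at most $C\kappa^2$, by \eqref{eq:Psi}. For $z\in[0,a)$ we have $m(z)-\gamma=-(a-z)e_0+O(\kappa)$ on $J$. Since $\ff(J)=-T(s+)$, we find
\[ -e\cdot T(s+)\leq\Theta\,(-e\cdot e_0)_++C\kappa\qquad\text{for every unit vector }e . \]
So the unit vector $T(s+)$ is within $C\kappa$ of the segment from $0$ to $\Theta e_0$. Hence $T=e_0+O(\kappa)$ on $[0,s_*]$, and $\Theta\geq1-C\kappa$.

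Next take $J=[0,s_*]$ and $e=e_0$. For $z\in[0,a)$ and $s\notin J$,
\[ |m(z)-\gamma(s)|^2-D(z)^2\geq(a-z+30\kappa)^2-(a-z)^2-C\eta . \]
So $\Psi(z,s)\leq-2\kappa(a-z)+C\kappa^2$ for such $z$, whether or not $s\in J$. This gives $-1\leq e_0\cdot\ff(J)\leq-\Theta+C\kappa$. Therefore $\Theta=1+O(\kappa)$ and $a=a^*+O(\kappa)$.

The other end is treated in the same way. Now \eqref{eq:align} holds with the plus sign along the whole component. Taking $p$ as the parameter proves (i).
\end{proof}

\section{Relation between stable configurations and minimizers}\label{sec:min}

We now prove part (ii). The energy would be convex if the assignment of data to the curve were frozen. We must show that reassigning the data gains less than this convexity provides. Part (i) gives no bound on curvature, so we cannot use a second variation. We use monotonicity of the assignment instead.

Let $\gamma_0$ be a global minimizer, and write $\gamma_1$ for the weakly $\tau$-stable configuration. Part (i) applies to both. We parametrize $\gamma_0$ as in (i), and let $t_0$ assign nearest points of $\gamma_0$. We denote the unit tangents by $T_0$ and $T_1$. A constant $w\in(0,1)$, depending only on $\alpha_\pm$, will be chosen at the end. Until then $c$ and $C$ do not depend on $w$. We write $o(1)$ for quantities which tend to zero uniformly as $\eps_0\to0$, with $\alpha_\pm$ and $w$ fixed.

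\subsection{A common parametrization}
Consider an interval $[0,l]$ of $P$. Let $[a,b]$ and $[a_1,b_1]$ be the parameter intervals of $\gamma_0$ and $\gamma_1$ in it. Let $\psi$ be the continuous function which vanishes on $[a+w,b-w]$, is affine on the two remaining intervals, and satisfies
\[ \psi(a)=m'(a)\cdot(\gamma_1(a_1)-\gamma_0(a)),\qquad\psi(b)=m'(b)\cdot(\gamma_1(b_1)-\gamma_0(b)). \]
Extend $\gamma_1$ beyond its ends with derivative $m'$, and consider the equation
\[ m'(s)\cdot(\gamma_1(\varphi)-\gamma_0(s))-\psi(s)=0 . \]
The left side is $o(1)$ when $\varphi=s$. For $|\varphi-s|\leq c$, its derivatives in $\varphi$ and $s$ are $1+o(1)$ and $-1+o(1)$. So there is a unique solution $\varphi(s)=s+o(1)$. It is Lipschitz with $\varphi'=1+o(1)$, and it maps $[a,b]$ onto $[a_1,b_1]$. We replace $\gamma_1$ by $\gamma_1\circ\varphi$ and put $v=\gamma_1-\gamma_0$. Then
\begin{equation}\label{eq:v}
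|v|+|v'|=o(1),\qquad m'\cdot v=\psi .
\end{equation}

\subsection{Location of the projections}
For $x=m(z)+\xi$ define the costs
\[ c_0(z,s)=|x-\gamma_0(s)|^2,\qquad c_1(z,s)=|x-\gamma_1(s)-v(s)|^2-|v(s)|^2 . \]
Let $W_z$ be the variable of Lemma \ref{lem:envelope} at the point $m(z)$, for the union of $M$ and the images of $\gamma_0$ and $\gamma_1+v$. Then $\|W_z\|_{\psi_2}\leq C\sigma$. Since this union contains $M$, we also have $W_z\leq CW_{z'}$ for $|z-z'|\leq1$. For a small constant $c$, let
\[ \tame=\{|\xi|\leq R/100\}\cup\{\sup\nolimits_zW_z^2\leq cR\}. \]
On $\tame$, every minimizer $s$ of $c_0(z,\cdot)$ or $c_1(z,\cdot)$ satisfies $|m(z)-m(s)|<R/20$. This follows from the triangle inequality on the first event, and from \eqref{eq:local} on the second. So by \eqref{eq:geom},
\begin{equation}\label{eq:band}
|s-z|\leq R/10\qquad\text{on }\tame,\text{ for all }z\text{ and all such minimizers }s .
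\end{equation}
A union bound gives $\PP(\tame^c)\leq C\ell e^{-cR/\sigma^2}$. Since $\ell\leq e^R$, we can choose the constant in the definition of $\omega$ so that
\begin{equation}\label{eq:bad}
C\ell\,\PP(\tame^c)^{1/2}\leq\omega
\end{equation}
for any given $C$, once $\eps_0$ is small. Write $t(z)=t_0(m(z)+\xi)$, and put
\[ \zeta(s)=\big|\{z\in[0,l]:t(z)<s\}\big| . \]

\begin{lemma}\label{lem:twist}
On $\tame$ the function $t$ is nondecreasing on $[0,l]$. Moreover, for $s'\in[a,b]$ with $|s'-z|\leq R/10$,
\[ c_0(z,s')-c_0(z,t(z))\geq\Big|\int_{t(z)}^{s'}|z-\zeta(s)|\,ds\Big| . \]
\end{lemma}

\begin{proof}
In the band $|s-z|\leq R/10$ we have $\partial_z\partial_sc_0=-2m'(z)\cdot\gamma_0'(s)\leq-1$. Suppose that $z<z'$ and $t(z')<t(z)$. By \eqref{eq:band}, the rectangle $[z,z']\times[t(z'),t(z)]$ lies in the band. By optimality of $t(z)$ and $t(z')$, the integral of $\partial_z\partial_sc_0$ over this rectangle is nonnegative. This is a contradiction.

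Let $s'>t(z)$. The function $z'\mapsto c_0(z',s')-\min_sc_0(z',s)$ is Lipschitz and nonnegative. For a.e.\ $z'\in(z,\zeta(s'))$ its derivative is
\[ \partial_zc_0(z',s')-\partial_zc_0(z',t(z'))\leq-(s'-t(z')). \]
So its value at $z$ is at least
\[ \int_z^{\zeta(s')}(s'-t(z'))\,dz'=\int_{t(z)}^{s'}(\zeta(s)-z)\,ds . \]
The last integrand is nonnegative. The case $s'<t(z)$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:zeta}
We have $\EE[\one_\tame|\zeta(s)-s|^2]=o(1)$, uniformly in $s\in(a,b)$. Each end of $[a,b]$, and each subinterval of unit length, receives $\mu$-mass at least $c$ under $t_0$.
\end{lemma}

\begin{proof}
Let $\bar z$ be the point of $[a,b]$ nearest to $z$, so that $|z-\bar z|\leq1$. Work on $\tame$, and put $r=|t(z)-\bar z|$. From \eqref{eq:geom} and $c_0(z,t(z))\leq c_0(z,\bar z)$ we get
\[ cr^2-o(1)\leq|m(z)-\gamma_0(t(z))|^2-|m(z)-\gamma_0(\bar z)|^2\leq CW_z(1+r)^{3/2}. \]
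Hence $r\leq o(1)+C(W_z^{1/2}+W_z^2)$. So the function $\pi(r)=\sup_z\PP(\tame,\,|t(z)-\bar z|\geq r)$ satisfies
\begin{equation}\label{eq:pi}
\int_0^\infty(1+r)\sqrt{\pi(r)}\,dr=o(1).
\end{equation}
This proves the claim about unit intervals.

We next show that almost all data beyond an end project exactly to that end. Let $J=(a,a+1)$ and $e_0=m'(a)$. The tangent $T_0$ changes by $o(1)$ across $J$, so \eqref{eq:EL} gives
\[ \EE\int_P e_0\cdot\big(m(z)+\xi-\gamma_0(t(z))\big)\,\one_J(t(z))\,\alpha\,dz=o(1). \]
The event $\tame^c$ contributes $o(1)$, by \eqref{eq:local}, \eqref{eq:bad} and the Cauchy--Schwarz inequality. On $\tame$ only $z\in[0,b]$ contribute. For $z\in[a,b]$ the first factor is at most $|t(z)-z|+|\xi\cdot e_0|+o(1)$ in absolute value. The expectation is then at most $o(1)\,\pi((z-a-1)_+)^{1/2}$ in absolute value, and its integral is $o(1)$. For $z<a$ the first factor is at most $-(a-z)+|\xi\cdot e_0|+o(1)$. Since also $\pi(1)=o(1)$, we conclude that
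\begin{equation}\label{eq:end}
\EE\Big[\one_\tame\int_0^a(a-z)\,\one_{\{t(z)>a\}}\,dz\Big]=o(1).
\end{equation}
As $a\geq c$, the end $a$ receives mass at least $c$. The same argument applies at $b$.

Finally, on $\tame$ the monotonicity of $t$ gives
\[ \tfrac12|\zeta(s)-s|^2=\int_0^s(s-z)\,\one_{\{t(z)\geq s\}}\,dz+\int_s^l(z-s)\,\one_{\{t(z)<s\}}\,dz . \]
The points $z\in[a,b]$ contribute at most $2\int r\pi(r)\,dr$ to the expectation. For $z<a$ the integrand is at most $(t(z)-a)+(a-z)\one_{\{t(z)>a\}}$, and there is a similar bound for $z>b$. The lemma follows from \eqref{eq:pi} and \eqref{eq:end}.
\end{proof}

\subsection{The gain from reassignment}
Define
\[ \mathcal R=\EE\int_P\Big(c_1(z,t(z))-\min_sc_1(z,s)\Big)\alpha(z)\,dz . \]

\begin{lemma}\label{lem:gain}
We have $\mathcal R\leq\omega+C\int\psi^2+o(1)\|v\|_{H^1}^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:local} the integrand is at most $C(1+W_z)^4$. So $\tame^c$ contributes at most $\omega$, by \eqref{eq:bad}. We now work on $\tame$ and on one interval of $P$. Let
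\[ h=c_1-c_0=-4(m(z)+\xi-\gamma_0)\cdot v+3|v|^2 . \]
Then $\partial_sh=4\gamma_0'\cdot v-4(m(z)+\xi-\gamma_0)\cdot v'+6v\cdot v'$. We have $|m(z)-\gamma_0(s)|\leq|z-\zeta(s)|+|\zeta(s)-s|+o(1)$. Together with \eqref{eq:v}, this gives
\[ |\partial_sh(z,s)|\leq B(s)+\tfrac12|z-\zeta(s)|, \]
where
\[ B=4|\psi|+4|\xi\cdot v'|+4|\zeta(s)-s|\,|v'|+o(1)(|v|+|v'|). \]
Let $s'$ minimize $c_1(z,\cdot)$. By \eqref{eq:band} and Lemma \ref{lem:twist},
\begin{align*}
c_1(z,t(z))-c_1(z,s')&=h(z,t(z))-h(z,s')-\big(c_0(z,s')-c_0(z,t(z))\big)\\
&\leq\int_a^b\Big(B(s)-\tfrac12|z-\zeta(s)|\Big)_+ds .
\end{align*}
The integral of the right side over $z$ is at most $2\int_a^bB^2$. We take expectations, and use $\EE|\xi\cdot v'|^2\leq\sigma^2|v'|^2$ and Lemma \ref{lem:zeta}. Summing over the intervals of $P$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Put
\[ Q=\int|v(t_0(x))|^2\,d\mu,\qquad U=\int(T_1-T_0)\cdot v'=\frac12\int\big(|\gamma_0'|+|\gamma_1'|\big)|T_1-T_0|^2 . \]
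We use the assignment $t_0$, and \eqref{eq:EL} for $\gamma_0$. With $G$ formed from $\gamma_1$, we obtain
\begin{align}
F(\Gamma_1)&\leq F(\Gamma_0)-\int T_0\cdot v'+Q,\label{eq:F1}\\
G(v)&=F(\Gamma_0)-2\int T_0\cdot v'+3Q-\mathcal R.\notag
\end{align}
As a function of the arc length of $\gamma_1$, $v$ is a test field. So \eqref{eq:weak} says that $\int T_1\cdot v'\leq F(\Gamma_1)-G(v)+\tau$. Therefore
\begin{equation}\label{eq:key}
U+2Q\leq\mathcal R+\tau .
\end{equation}

By Lemma \ref{lem:zeta}, the sum of $|v|^2$ over all ends is at most $CQ$, and $\int|v|^2\leq C(Q+\int|v'|^2)$. In particular $\int\psi^2\leq CwQ$ and $\int|\psi'|^2\leq CQ/w$. We have $\gamma_i'=(m'\cdot\gamma_i')\,T_i/(m'\cdot T_i)$ and $m'\cdot v'=\psi'-m''\cdot v$. Hence
\[ |v'|\leq C\big(|T_1-T_0|+|\psi'|+|v|/R\big). \]
For large $R$ these estimates combine to give
\begin{equation}\label{eq:coercive}
\|v\|_{H^1}^2\leq\frac Cw\,(U+Q).
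\end{equation}

We now fix $w$ so that the term $C\int\psi^2$ in Lemma \ref{lem:gain} is at most $Q$. We then take $\eps_0$ so small that the last term in that lemma is at most $(U+Q)/2$. Then \eqref{eq:key} gives $U+Q\leq2(\tau+\omega)$, and \eqref{eq:coercive} gives the bound in $H^1$. By convexity, $\length(\gamma_1)-\length(\gamma_0)\leq\int T_1\cdot v'$. Both configurations have $N$ components, so adding \eqref{eq:F1} gives
\[ E(\gamma_1)-E(\gamma_0)\leq U+Q\leq2(\tau+\omega).\qedhere \]
\end{proof}

\section{Computing global minimizers by descent}\label{sec:alg}

\subsection{Finite samples}
Let $x_1,\dots,x_n$ be independent with law $\mu/|\mu|$, where $|\mu|$ is the total mass. Put $\mu_n=\frac{|\mu|}n\sum_i\delta_{x_i}$, $E_n=E_{\mu_n}$, and $\Lambda=\ell+\max|m|$.

\begin{theorem}\label{thm:sample}
Let the data be as in Theorem \ref{thm:main}. Let $0<\Delta\leq\eps_0/20$ and $n\geq d\,(\Lambda/\Delta)^C$. With probability at least $1-\Delta$, the following holds for every $\tau\leq\eps_0/2$ and every $\gamma$ which is $\tau$-stable for $\mu_n$. Conclusions (i) and (ii) of Theorem \ref{thm:main} hold with $\tau+\Delta$ in place of $\tau$, and
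\begin{equation}\label{eq:PL}
E_n(\gamma)\leq\min E_n+2(\tau+\omega)+3\Delta .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:sample}. The event does not depend on the set of sites, so the sites may be chosen using the sample.

\subsection{The descent}
Start from any multiple curve $\gamma^0$. For $j=1,2,\dots$ carry out the following round.
\begin{enumerate}
\item Assign each data point to a nearest point of the current configuration. Replace the configuration by a polygonal minimizer $\gamma^j$ of $\Phi_t$.
\item If some cut, join or insertion lowers $E_n$, perform one which achieves at least half of the best possible decrease.
\end{enumerate}
Step (1) is a finite-dimensional convex problem, of the form that is solved by ADMM in \cite{KS}.

\begin{corollary}\label{cor:descent}
On the event of Theorem \ref{thm:sample}, for every $\gamma^0$ and every
\[ j\geq C\big(E_n(\gamma^0)-\min E_n+\log(1/\Delta)\big), \]
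we have $E_n(\gamma^j)\leq\min E_n+4\Delta+3\omega$. Moreover $\gamma^j$ satisfies (i) and (ii) of Theorem \ref{thm:main} with $\tau=5\Delta+3\omega$.
\end{corollary}

\begin{proof}
Let $t$ be the assignment used in round $j$. Put $e_j=\Phi_t(\gamma^j)+\comp(\gamma^j)-1$ and $u_j=e_j-\min E_n$. Then $e_1\leq E_n(\gamma^0)$. Let $\tau_j$ be the larger of $e_j-E_n(\gamma^j)$ and the best possible decrease in step (2). After reparametrization by arc length, $\gamma^j$ is $\tau_j$-stable for $\mu_n$. Also $\tau_j\leq u_j$ and $u_{j+1}\leq u_j-\tau_j/2$.

If $\tau_j\leq\eps_0/2$, then \eqref{eq:PL} gives $u_j\leq3(\tau_j+\omega+\Delta)$. So in all cases
\[ u_{j+1}\leq u_j-\min\Big\{\frac{\eps_0}4,\ \frac{u_j-3(\omega+\Delta)}6\Big\}. \]
Since $u_j$ is nonincreasing, $u_j\leq4\Delta+3\omega$ for the stated values of $j$. For small $\eps_0$ we have $\omega\leq\eps_0/20$. Thus $\tau_j\leq4\Delta+3\omega\leq\eps_0/2$, and Theorem \ref{thm:sample} applies to $\gamma^j$.
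\end{proof}

\subsection{Two examples}

\begin{example}\emph{A segment below the critical density.}\label{ex:low}
Let $\mu$ have constant density $\alpha\in(1/4,16/9)$ on a segment of length $\ell$, with no noise, and let $S=\R^d$. Divide the segment into $k$ intervals of length $g=\ell/k$, and put a singleton at each midpoint. Each singleton is the mean of its data, so (b) holds.

Deleting a singleton raises $F$ by at least $\alpha g^3/2$. An insertion lowers $F$ by at most $\alpha g^3/16$. Joining two singletons at distance $jg$ changes $E$ by $j(g-\alpha g^3/12)-1$. So the configuration is stable if
\[ 2<\alpha g^3<16\qquad\text{and}\qquad g-\alpha g^3/12>1 . \]
These inequalities hold at $g=2/\sqrt\alpha$, and hence on an interval of values of $g$. The energy is $\ell(\alpha g^2/12+1/g)-1$. For large $\ell$ the number of stable configurations, and the spread of their energies, are therefore at least proportional to $\ell$. Thus $16/9$ in \eqref{eq:dens} cannot be replaced by a smaller number.
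\end{example}

\begin{example}\emph{A single curve.}\label{ex:ppc}
We return to the original units. Let $M$ be a smooth simple planar arc with $K$ necks, such as a row of $K$ rounded letters $\Omega$. Precisely, let $a_1<b_1<\dots<a_K<b_K$ be interior parameters such that each $(a_j,b_j)$ is a strict local minimizer of $|m(z)-m(z')|$. Assume that the open chords from $m(a_j)$ to $m(b_j)$ are disjoint from $M$ and from each other. Take
\[ \alpha=1,\qquad\lambda_1=\lambda,\qquad\lambda_2=2\sqrt\lambda,\qquad\EE\xi=0,\qquad|\xi|\leq\delta\sqrt\lambda . \]
The normalized density is $4$. For small $\lambda$ and $\delta$, Theorem \ref{thm:main} shows that \eqref{mppc} has exactly one stable configuration. We claim that $F+\lambda\length$ has at least $2^K$ local minimizers among single curves, with respect to the Fr\'echet distance.

For $Z\subset\{1,\dots,K\}$, let $\gamma_Z$ follow $M$, with the following change for each $j\in Z$. It crosses the chord from $m(a_j)$ to $m(b_j)$, runs backwards along $M$ to $m(a_j)$, crosses the chord again, and continues. Let $r$ be small. Let $\gamma$ be a curve within Fr\'echet distance $r$ of $\gamma_Z$ which covers $M$ and has $\length(\gamma)\leq\length(\gamma_Z)$.

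Each crossing of a chord by $\gamma_Z$ corresponds to an excursion of $\gamma$ off $M$. The curve $\gamma$ must cover the parts of $M$ which $\gamma_Z$ traverses shortly before and after the crossing, and it is near them at no other time. So these excursions are distinct, and their ends approach the ends of the chord as $r\to0$. For small $r$, each excursion is therefore at least as long as its chord, with equality only for the chord itself. The bound on $\length(\gamma)$ now forces the excursions to be the chords, excludes other excursions, and forces almost every point of $M$ to be visited once. Hence $\gamma=\gamma_Z$.

Fix such an $r$, and minimize $F+\lambda\length$ over the closed Fr\'echet ball of radius $r$ about $\gamma_Z$. The minimum is at most $\lambda(\length(\gamma_Z)+\delta^2\ell)$. As $\lambda,\delta\to0$, every limit of minimizers covers $M$ and has length at most $\length(\gamma_Z)$, so it equals $\gamma_Z$. For small $\lambda$ and $\delta$ the minimizers are thus interior to their balls, and distinct for distinct $Z$. They are local minimizers, and they traverse the loops indexed by $Z$ in the wrong direction.
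\end{example}

\section{Discussion and conclusions}\label{sec:disc}

For the data considered here, the moves of \cite{KS} leave no spurious stable configurations, up to the error $\omega$. Each move has its own role in the proof. Insertions bring the configuration near all of the data. Cuts bound its local complexity and remove shortcuts and doubled strands. Joins close the gaps, and relaxation determines the final position.

Several questions remain open. In the original units, our condition on the noise has the form $\lambda_1\geq C\alpha\sigma^2$. Kirov and Slep\v{c}ev show that under Gaussian noise a straight line is linearly unstable when $\lambda_1<2\alpha\sigma^2$. So the condition has the right order. However, our constant depends on $\alpha_\pm$, and we do not know whether the theorem holds up to their threshold. We have not treated closed curves, crossings or background clutter.

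Corollary \ref{cor:descent} counts rounds with exactly evaluated moves. It does not cover the faster approximate tests used in the implementation of \cite{KS}. It also needs a site within distance $\lambda_2$ of every point of $M$. A grid provides such sites in low dimension, and a large sample does so when $|\xi|\leq\lambda_2/2$. When the noise has large norm in high dimension, finding a good insertion efficiently is a separate problem.

\subsection{Relation to other approaches}
The closest work is \cite{KS}. The functional, the moves, the constant $16/9$ and the retraction at the ends all come from there. The last two are derived there for global minimizers with uniform noiseless data on a segment. Step 3 in Section \ref{sec:shape} and Example \ref{ex:low} build on that computation. The effect of the moves on the energy landscape is shown in \cite{KS} by experiments.

Duchamp and Stuetzle \cite{DS} showed that unpenalized principal curves in the plane are saddle points. With a length constraint or penalty, K\'egl, Krzy\.zak, Linder and Zeger \cite{KKLZ} proved risk bounds, and Lu and Slep\v{c}ev \cite{LS} and Delattre and Fischer \cite{DF1} studied regularity. Recovery of a generating curve as the noise vanishes was proved by Delattre and Fischer \cite{DF2}, and in metric spaces by Warren, Afanassiev, Kobayashi, Kim and Schiebinger \cite{WAKKS}. Tilli \cite{Til} and Basok, Cherkashin and Teplitskaya \cite{BCT} identified minimizers of the length-constrained average-distance problem for uniform measures on tubes. These results concern global minimizers. We know of no earlier theorem which shows that a descent method for principal curves reaches one from an arbitrary start.

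Curves can also be reconstructed by other means. For dense noiseless samples, Giesen \cite{Gie} showed that the shortest Hamiltonian path recovers the order, and Althaus and Mehlhorn \cite{AM} showed that the corresponding traveling salesman instances are solvable in polynomial time. Geometric and statistical estimators for noisy samples include \cite{CFGKPR, GPVW, LY}. We make no claim to improve their rates of estimation, since our subject is the minimization of \eqref{mppc}.

For $k$-means with well separated clusters, Qian, Zhang and Chen \cite{QZC} described the local minima. Hong, Qian, Chen and Zhang \cite{HQCZ} proved that splitting and merging centers leads to the global minimizer. Theorem \ref{thm:main} is a one-dimensional counterpart of these results. Along an arc there is no separation between neighboring cells, and Lemma \ref{lem:gain} takes its place.

Some of our tools are borrowed. Summing the inequalities given by single deletions is common in the analysis of local search for facility location \cite{AGKMMP}. Lemma \ref{lem:twist} uses the monotonicity and envelope argument familiar from optimal transport and mechanism design \cite{MS}. Example \ref{ex:ppc} follows the method of Kohn and Sternberg \cite{KoS}. The Rademacher bound in Appendix \ref{app:sample} follows \cite{BDL}.

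\appendix

\section{Estimates for the noise}\label{app:noise}

We use the norm $\|W\|_{\psi_2}=\inf\{r>0:\EE e^{W^2/r^2}\leq2\}$; see \cite{Ver}. By \eqref{eq:noise}, $\|\xi\cdot u\|_{\psi_2}\leq2\sigma|u|$. Let $A$ be an arc of length at most $b$, with unit tangent $T$, and let $y_A\in A$. Then $|\xi\cdot(y-q)|\leq|\xi\cdot(y_A-q)|+\int_A|\xi\cdot T|\,ds$ for $y\in A$. So
\begin{equation}\label{eq:arc}
\Big\|\sup_{y\in A}|\xi\cdot(y-q)|\Big\|_{\psi_2}\leq2\sigma\big(\dist(q,A)+b\big).
\end{equation}

\begin{lemma}\label{lem:envelope}
Let $Y$ be a finite union of arcs of length at most $b$. Suppose that for each $r$ at most $e^{b(1+r)}$ of them meet $B(q,r)$. Then
\[ W=\sup_{y\in Y}\frac{|\xi\cdot(y-q)|}{(1+|y-q|)^{3/2}}\qquad\text{satisfies}\qquad\|W\|_{\psi_2}\leq C_b\,\sigma . \]
\end{lemma}

\begin{proof}
Consider an arc whose distance from $q$ lies in $[j-1,j)$. By \eqref{eq:arc}, the supremum over this arc has norm at most $2\sigma(1+b)/\sqrt j$. Hence, for $u^2\geq4b+2$,
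\[ \PP\big(W>2\sigma(1+b)u\big)\leq\sum_{j\geq1}2e^{b(1+j)-ju^2}\leq4e^{-u^2/2}.\qedhere \]
\end{proof}

Let $\mathcal Y$ be a set of pairs $(y,\beta)\in\R^d\times[-1,1]$, and put $D_{\mathcal Y}(x)=\inf_{\mathcal Y}(|x-y|^2+\beta)$. The integrands of $F$ and $G$ have this form. We call $\mathcal Y$ \emph{$b$-regular} if two conditions hold. Its points $y$ lie in a set which satisfies the hypothesis of Lemma \ref{lem:envelope} for every $q$. Every point of $M$ is within distance $b$ of one of its points.

\begin{lemma}\label{lem:removal}
Let $\mathcal Y$ and $\mathcal Y'$ be $b$-regular, and suppose that they contain the same pairs with $y\notin B(y_0,b)$. If $\sigma\leq c_b$, then
\[ \Big|\int(D_{\mathcal Y}-D_{\mathcal Y'})\,d(\mu-\mu_0)\Big|\leq C_b\,\sigma . \]
\end{lemma}

\begin{proof}
Fix $z$, and put $q=m(z)$ and $x=q+\xi$. Let $W$ be the variable of Lemma \ref{lem:envelope} for the two families together. For each of their points $y$,
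\[ \big|\,|x-y|^2-|\xi|^2-|q-y|^2\big|\leq2W(1+|y-q|)^{3/2}. \]
Each family has a point within distance $b$ of $q$. Comparing with that point, we see that the infima at $x$ and at $q$ can be approached only by points with
\begin{equation}\label{eq:local}
|y-q|\leq C_b(1+W^2).
\end{equation}
It follows that $|D_{\mathcal Y}(x)-|\xi|^2-D_{\mathcal Y}(q)|\leq C_bW(1+W^3)$, and likewise for $\mathcal Y'$. It also follows that $D_{\mathcal Y}=D_{\mathcal Y'}$ at both $x$ and $q$, unless $|q-y_0|\leq b+C_b(1+W^2)$. Hence, with a larger constant,
\[ \big|(D_{\mathcal Y}-D_{\mathcal Y'})(x)-(D_{\mathcal Y}-D_{\mathcal Y'})(q)\big|\leq W e^{C_b(1+W^2)-5|q-y_0|}. \]
For small $\sigma$ the expectation is at most $C_b\sigma e^{-5|q-y_0|}$. We integrate over $z$ and use \eqref{eq:growth}.
\end{proof}

\section{Passage from a sample to its distribution}\label{app:sample}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
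Note that $1\leq|\mu|\leq\alpha_+\Lambda$.

\emph{Step 1: moment bounds.}
With probability at least $1-\Delta/2$, every unit vector $e$ satisfies
\begin{equation}\label{eq:moments}
\int(x\cdot e)^2\,d\mu_n\leq C\Lambda^3,\qquad\int(|x\cdot e|-2\Lambda)_+^2\,d\mu_n\leq10^{-4}.
\end{equation}
The first bound follows from Bernstein's inequality \cite{Ver} for the variables $(\xi\cdot e)^2$, applied on a $1/4$-net of the sphere. The second integrand is at most $(|\xi\cdot e|-\Lambda)_+^2$. This variable has bounded sub-exponential norm and mean at most $Ce^{-\Lambda^2/4}$. So for a fixed $e$, Bernstein's inequality bounds the second integral by $10^{-4}/4$, except with probability $2e^{-cn/\Lambda^2}$. By the first bound, the square root of the second integral is a $C\Lambda^{3/2}$-Lipschitz function of $e$. A union bound over a net with $(C\Lambda^{3/2})^d$ points gives \eqref{eq:moments}.

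\emph{Step 2: the size of a stable configuration.}
Assume \eqref{eq:moments}. Let $\gamma$ be $\tau$-stable for $\mu_n$, with $K$ pieces. For a piece $A$, let $r_Ae_A$ be its point nearest to the origin, where $|e_A|=1$. Put
\[ X_A(x)=|x\cdot e_A|+\int_A|x\cdot T|\,ds,\qquad Z_A=(X_A-10\Lambda)_+ . \]
By Minkowski's inequality, $\int Z_A^2\,d\mu_n\leq1/400$. For $y\in A$ we have $x\cdot y\leq\max\{1,r_A\}X_A$, and so $2x\cdot y-|y|^2\leq2X_A^2+1$. Hence
\[ V:=\int\max_{y\in\Gamma}(2x\cdot y-|y|^2)\,d\mu_n\leq C\Lambda^3+4\sum_A\int Z_A^2\,d\mu_n\leq C\Lambda^3+\frac K{100}. \]
Let $q$ be the point of $\Gamma$ nearest to the origin. Taking $v=\gamma$ in \eqref{eq:EL} gives $\int|\gamma(t)|^2d\mu_n\leq\int x\cdot\gamma(t)\,d\mu_n$. Therefore $|\mu|\,|q|^2\leq V$. We sum \eqref{eq:useful}, for $\mu_n$, over all pieces except one which contains $q$. This gives
\[ \frac{K-1}2\leq F_{\mu_n}(\{q\})-F_{\mu_n}(\Gamma)=|\mu|\,|q|^2-2\int x\cdot q\,d\mu_n+V\leq3V+C\Lambda^3 . \]
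So $K$ and $|q|^2$ are at most $C\Lambda^3$.

Suppose that some piece has $r_A\geq\max\{2|q|,100\Lambda\}$. Write $q=|q|e$ with $|e|=1$. Then
\[ g_A(x)\leq\big(2r_AX_A-r_A^2/2\big)_++\big(r_A|x\cdot e|-r_A^2/4\big)_+\leq8Z_A^2+4(|x\cdot e|-2\Lambda)_+^2 . \]
Thus $\int g_A\,d\mu_n<1/2$, which contradicts \eqref{eq:useful}. So the length of $\gamma$, its number of components and $\max|\gamma|$ are all at most $C\Lambda^3$.

\emph{Step 3: uniform convergence.}
Let $\mathcal H$ be the class of functions $x\mapsto\inf_s(\beta(s)-2x\cdot y(s))$. Here $(y,\beta)$ runs over at most $B$ curves in $\R^{d+1}$, of total length at most $B$, inside the ball of radius $B$ about the origin. By Step 2 we can take $B=\Lambda^C$ so that $\mathcal H$ contains, after subtraction of $|x|^2$, every integrand in the definition of weak stability of $\gamma$.

Let $\delta\in(0,1)$, and parametrize these curves by arc length. Restrict $s$ to at most $2B/\delta$ values, so that every parameter is within $\delta$ of one of them. The function changes by at most $\delta+2(\delta\int|x\cdot y'|^2ds)^{1/2}$. The first bound in \eqref{eq:moments} holds for both $\mu_n$ and $\mu$. So the integrals of this error against both measures are at most $\Lambda^C\sqrt\delta$.

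The Rademacher average of a pointwise minimum of classes is at most the sum of their Rademacher averages. This follows from $\min\{a,b\}=(a+b-|a-b|)/2$ and the contraction principle. For the affine functions with coefficients of norm at most $B$, the average is at most $CB\sqrt{(\Lambda^2+d)/n}$. By symmetrization, the expected supremum of $|\int h\,d(\mu_n-\mu)|$ over the restricted class is therefore at most $\Lambda^C\delta^{-1}\sqrt{d/n}$.

Choose $\delta$ with $\Lambda^C\sqrt\delta=\Delta/8$, and apply Markov's inequality. For $n$ as in the theorem, with probability at least $1-\Delta$ we have both \eqref{eq:moments} and
\[ \sup_{h\in\mathcal H}\Big|\int h\,d(\mu_n-\mu)\Big|\leq\frac\Delta2 . \]
On this event $\gamma$ is weakly $(\tau+\Delta)$-stable, so Sections \ref{sec:shape} and \ref{sec:min} apply to it. A minimizer $\hat\gamma$ of $E_n$ is stable for $\mu_n$, so Step 2 covers it as well. Therefore
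\[ E_n(\gamma)-E_n(\hat\gamma)\leq E(\gamma)-E(\hat\gamma)+\Delta\leq2(\tau+\Delta+\omega)+\Delta, \]
which is \eqref{eq:PL}.
\end{proof}

\end{document}
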